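# A Four-Thirds Barrier for the Generalized Traveling-Salesman Problem with Bounded Clusters under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The generalized traveling-salesman problem (GTSP) asks for a cheapest closed path that meets each of a given collection of clusters of cities. We study distances that satisfy the triangular inequality and clusters of at most $\rho$ cities, where $\rho\ge2$ is fixed. For symmetric distances, a known transformation into the standard traveling-salesman problem (TSP) loses at most $\rho$ times the integrality ratio of the Held–Karp bound, a ratio conjectured to be $4/3$. Assuming the Unique Games Conjecture, we show that it is NP-hard to approximate the GTSP within $4\rho/3-\varepsilon$, even in the Euclidean plane or on series-parallel networks, and within $3\rho/2-\varepsilon$ for directed distances. For $\rho\ge3$, the factors $4(\rho-1)/3-\varepsilon$ and $3(\rho-1)/2-\varepsilon$ are NP-hard without any conjecture. If the Unique Games Conjecture holds and P $\neq$ NP, the approximation threshold is exactly $4\rho/3$ on series-parallel networks. Under the same assumptions, we characterize it by an extremal ratio of tour costs on undirected planar networks and on networks of bounded treewidth.

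**Keywords:** Cluster, generalized traveling-salesman problem, hardness of approximation, Held–Karp bound, transformation, triangular inequality, Unique Games Conjecture.

## 1. Introduction

An instance of the *Standard Traveling-Salesman Problem* (TSP) consists of cities and distances, and a solution is a closed path through all the cities. In the *Generalized Traveling-Salesman Problem* (GTSP), the cities also form clusters, and the path need only reach one city of each cluster. Such a path is called a *g-tour*. Throughout, distances satisfy the triangular inequality.

Clusters are often small. A parcel may be left at one of two addresses, and a mailbox or a concentrator may be placed at one of a few sites. We write $\rho$-GTSP for the problem in which no cluster has more than $\rho$ cities.

Lien, Ma, and Wah [1] sought to make polynomial-time TSP heuristics available for the GTSP, and compared two ways of doing so. The first forms one TSP instance for every choice of cities from the clusters. It keeps the triangular inequality but produces exponentially many instances. The second, which they developed, produces a single instance but gives up the triangular inequality, on which the guarantees of TSP heuristics depend. This leaves the question of how much must be lost by a method that runs in polynomial time and keeps the inequality.

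Slavík [2] chose the cities by linear programming and obtained the ratio $3\rho/2$ for symmetric distances. The TSP instance chosen in this way has an optimum at most $\rho\omega$ times that of the GTSP instance, where $\omega$ is the integrality ratio of the Held–Karp bound. It is known that $4/3\le\omega\le3/2-10^{-36}$ [3], and the *four-thirds conjecture* asserts that $\omega=4/3$.

The earlier lower bounds that we know of come from vertex cover in hypergraphs, which is the GTSP on a star. They are $\rho-\varepsilon$ under the Unique Games Conjecture (UGC) [4, 5], and $\rho-1-\varepsilon$ without it [6]. In the Euclidean plane, Safra and Schwartz [7] obtained a lower bound of order $\sqrt\rho$. For clusters of unrestricted size, polylogarithmic ratios are attainable [8], and a recent algorithm for submodular orienteering extends this to directed distances [9].

In this paper, we show that the factors $\rho$ and $4/3$ must both be paid. Assume the UGC and P $\ne$ NP, and fix $\rho\ge2$.

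(i) No polynomial-time algorithm has a constant ratio below $4\rho/3$, even in the Euclidean plane or on series-parallel networks. If the four-thirds conjecture is true, no polynomial-time way of choosing the cities therefore has a better guarantee than Slavík's.

(ii) On series-parallel networks the ratio $4\rho/3$ is attained, so the threshold there is known without the four-thirds conjecture.

(iii) For directed distances, the setting of [1], no constant ratio below $3\rho/2$ is possible. The directed problem is thus strictly harder to approximate than the symmetric one.

(iv) On undirected planar networks, and on networks of any fixed treewidth, the threshold equals a purely combinatorial quantity. It is the supremum, over the class, of the cost of visiting a set of cities divided by the expected cost of a random tour that visits each of them with probability at least $1/\rho$.

For $\rho\ge3$, the lower bounds in (i) and (iii) hold under P $\ne$ NP alone, with $\rho-1$ in place of $\rho$. We do not determine the threshold for arbitrary distances. In the symmetric case it would follow from an algorithmic proof of the four-thirds conjecture, and in the directed case a constant factor remains.

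The factor $4/3$ does not come from the difficulty of the TSP: on the networks that we construct, the TSP can be solved exactly on every subset of the cities. It arises because visiting a fraction of the cities can cost less than the same fraction of a complete tour. Faigle, Fekete, Hochstättler, and Kern [10] exhibited this effect, with the constant $4/3$, in their work on cost allocation. Our contribution is to turn any example of it into a hardness result in which it multiplies the hardness of vertex cover. Placing independent copies of a local distribution on the coordinates of a long code is a standard device; see [11, 12].

## 2. Preliminaries

An instance has a set $V$ of cities, a *depot* $v_0\in V$, a nonnegative distance measure $d$ satisfying the triangular inequality, and nonempty clusters $C_1,\dots,C_m\subseteq V\setminus\{v_0\}$. Distances may be directed unless they are called symmetric.

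For $S\subseteq V\setminus\{v_0\}$, a *tour on $S$* is a closed path through $S\cup\{v_0\}$. We let $\tau(S)$ be its least cost, with $\tau(\emptyset)=0$. The function $\tau$ is monotone and subadditive. We call $S$ a *selection* if it meets every cluster. The optimum OPT is the minimum of $\tau(S)$ over all selections.

A *network* is a connected undirected graph or a strongly connected directed graph, with nonnegative rational lengths. In an instance on a network, the cities lie at vertices and $d$ is the shortest-path distance. In an instance in the plane, they lie at points with rational coordinates and $d$ is Euclidean.

Several cities may share a location. The I-N transformation of [1] replaces each city by one replica, at the same location, for each cluster that contains it. It preserves OPT and the cluster sizes. All our lower bounds therefore hold for nonintersecting clusters as well.

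A class of graphs is *closed under gluing* if identifying a vertex of one member with a vertex of a disjoint member always gives a member. Examples are the planar graphs, the graphs of treewidth at most a given constant, and the *series-parallel* graphs, by which we mean the undirected graphs with no $K_4$ minor.

The *threshold* of a class of instances is the infimum of the ratios achieved on it by deterministic polynomial-time algorithms. A *selection procedure of loss $\alpha$* is a polynomial-time algorithm that lists selections, at least one of which satisfies $\tau(S)\le\alpha\,\mathrm{OPT}$. This is the first method of [1] with a polynomial number of TSP instances. When we say that approximation within $\alpha$ is NP-hard, we mean that it is NP-hard to distinguish $\mathrm{OPT}\le B$ from $\mathrm{OPT}>\alpha B$.

Our reductions start from hypergraphs of a special form. For $0<q<1$, a *$q$-biased hypergraph* has a finite set $X$ of blocks, a positive rational probability distribution $\pi$ on $X$, and a label set $R_x$ for each $x\in X$. Its vertices are the pairs $(x,f)$ with $f\in\{0,1\}^{R_x}$. The weight of $(x,f)$ is
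$$\pi(x)\,q^{|f|}(1-q)^{|R_x|-|f|},$$
where $|f|$ is the number of ones in $f$. A *cover* is a set of vertices that meets every edge. The hypergraph is

* *$\delta$-labeled* if there are a set $X'\subseteq X$ with $\pi(X')\ge1-\delta$ and labels $\ell(x)\in R_x$ such that $\{(x,f): x\notin X'\text{ or }f(\ell(x))=1\}$ is a cover;
* *$\delta$-heavy* if every cover has weight at least $1-\delta$.

We call a rational $p\in(0,1/2]$ *hard for $\rho$* if the following holds for every sufficiently small rational $\delta>0$. There is a constant $R$ such that it is NP-hard to distinguish $\delta$-labeled from $\delta$-heavy hypergraphs among the $(p+\delta)$-biased hypergraphs with edges of size at most $\rho$ and label sets of size at most $R$.

**Theorem 1** (Khot and Regev [5]; Dinur, Guruswami, Khot, and Regev [6]). *Under the UGC, $1/\rho$ is hard for $\rho$ whenever $\rho\ge2$. Unconditionally, $1/(\rho-1)$ is hard for $\rho$ whenever $\rho\ge3$.*

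These are the completeness and soundness statements for the hypergraphs constructed in [5] and [6]. Those papers represent $(x,f)$ by the set $\{i:f(i)=0\}$, so that their bias is $1-q$, and they speak of independent sets, which are the complements of covers.

A *$p$-sample* of a set $S$ of cities is a random subset $A\subseteq S$, with rational probabilities, such that $\Pr[s\in A]\ge p$ for all $s\in S$. It is *exact* if equality holds for all $s$. Its *cost* is $\mathbb E\,\tau(A)$. For a class $\mathcal G$ of graphs, let $\theta_p(\mathcal G)$ be the least $\theta$ such that
$$\tau(S)\le\theta\cdot\mathbb E\,\tau(A)$$
for every instance on a network in $\mathcal G$, every $S$, and every $p$-sample $A$ of $S$.

Lemma 2 allows us to adjust the parameter of a sample.

**Lemma 2.** *Let $p,q$ be positive rationals, and let $S$ have a $p$-sample of cost $a$.*

*(i) If $q\le p$, then $S$ has an exact $q$-sample of cost at most $aq/p$.*

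*(ii) If $p\le1/2$ and $p\le q\le p+1/2$, then $S$ has an exact $q$-sample of cost at most $a+2(q-p)\tau(S)$.*

**Proof.** For (i), use the given sample with probability $q/p$ and the empty set otherwise. For (ii), use $S$ with probability $\lambda=2(q-p)$ and the given sample otherwise. Each city is then present with probability at least $p+\lambda(1-p)\ge q$. In both cases, we make the sample exact by deleting each city independently with a suitable rational probability. Deletion does not increase $\tau$. ∎

A *circulation* $\xi$ assigns nonnegative values to the arcs between cities so that inflow equals outflow at every city. Its cost is $\sum_{u,v}d(u,v)\xi(u,v)$, and $\xi^+(U)$ denotes its total value on the arcs leaving $U$. The *Held–Karp bound* $h(S)$ is the least cost of a circulation on $S\cup\{v_0\}$ with $\xi^+(U)\ge1$ for every nonempty $U\subseteq S$.

For symmetric distances, $h(S)$ is the value of the usual subtour linear program [13], and $\omega$ is the supremum of $\tau(S)/h(S)$. A tour of cost at most $(3/2-10^{-36})h(S)$ can then be found in deterministic polynomial time [3]. For directed distances, a tour of cost $O(h(S))$ can be found in polynomial time [14].

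Lemma 3 shows that passing through other cities does not lower the bound.

**Lemma 3.** *Let $\xi$ be a rational circulation on $V$ such that $\xi^+(U)\ge1$ whenever $v_0\notin U$ and $U\cap S\neq\emptyset$. Then $h(S)$ is at most the cost of $\xi$.*

**Proof.** Multiply $\xi$ by a common denominator $k$. This gives an Eulerian directed multigraph with $k$ arc-disjoint paths from each $s\in S$ to $v_0$.

We use the splitting theorem for Eulerian digraphs [15]. It states that the arcs at any vertex $u$ can be grouped into pairs $(a,u),(u,b)$, and each pair replaced by $(a,b)$, without reducing the number of arc-disjoint paths from any remaining vertex to any other. Apply it to each vertex outside $S\cup\{v_0\}$, discard loops, and divide by $k$. The result is feasible for $h(S)$. By the triangular inequality, the cost has not increased. ∎

Given a $p$-sample $A$ of $S$, take the expected incidence vector of an optimal tour on $A$ and divide it by $p$. Lemma 3 applies to this circulation and gives $h(S)\le\mathbb E\,\tau(A)/p$. Hence $\theta_p(\mathcal G)$ is always finite, and it is at most $\omega/p$ for undirected classes.

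## 3. The transformations

We use two transformations. The *H-G transformation* (Hypergraph to Generalized TSP) combines a biased hypergraph with a sample to produce a system of clusters. Sections 3.1–3.3 derive the lower bounds from it. The *G-M transformation* (Generalized TSP to Metric TSP) chooses a selection and passes it to a TSP algorithm. Section 3.4 gives two versions of it, and Section 3.5 compares the resulting bounds.

### 3.1. The H-G transformation.

Fix a nonempty set $S$ of cities, called the *pattern*, and an exact $q$-sample $A$ of $S$ with distribution $\mu$. Let $H$ be a $q$-biased hypergraph with edges of size at most $\rho$. We construct cities and clusters as follows.

(i) For every block $x$ and every tuple $(A_i)_{i\in R_x}$ of sets in the support of $\mu$, we create a *copy* $j$ of $S$ with weight
$$w_j=\pi(x)\prod_{i\in R_x}\mu(A_i).$$
These weights sum to 1.

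(ii) In this copy, the city corresponding to $s\in S$ is *owned* by the vertex $(x,f)$ of $H$, where $f(i)=1$ if and only if $s\in A_i$.

(iii) For every edge $\{z_1,\dots,z_k\}$ of $H$, and every choice of cities $c_1,\dots,c_k$ owned by $z_1,\dots,z_k$ respectively, we create the cluster $\{c_1,\dots,c_k\}$.

Each cluster has at most $\rho$ cities. If $|S|$ and the label sets are of bounded size, each block gives a bounded number of cities and each edge a bounded number of clusters. The construction then takes polynomial time. The distances will be specified later.

For a set $T$ of the new cities, let $T_j\subseteq S$ be its part in copy $j$. Let $K(T)$ be the set of vertices of $H$ all of whose cities belong to $T$. Lemma 4 relates selections to covers.

**Lemma 4.** *$T$ is a selection if and only if $K(T)$ is a cover of $H$.*

**Proof.** Suppose an edge contains a vertex $z\in K(T)$. Every cluster created from this edge contains a city owned by $z$, and so meets $T$. Suppose instead that an edge misses $K(T)$. Each of its vertices then owns a city outside $T$, and these cities form a cluster that misses $T$. ∎

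Lemma 5 shows that in the labeled case a selection need only visit a sample of almost every copy, whereas in the heavy case it must visit almost every copy in full. Here $\tau$ refers to the pattern.

**Lemma 5.** *(i) If $H$ is $\delta$-labeled, some selection $T$ satisfies*
$$\sum_jw_j\,\tau(T_j)\le\mathbb E\,\tau(A)+\delta\,\tau(S).$$
*(ii) If $H$ is $\delta$-heavy, then for every selection $T$, the copies with $T_j=S$ have total weight at least $1-|S|\delta$.*

**Proof.** (i) Take the cover given by $X'$ and $\ell$, and let $T$ consist of all cities owned by its vertices. By Lemma 4, $T$ is a selection.

Consider the copy $j$ created from $x\in X'$ and $(A_i)_{i\in R_x}$. Its city $s$ is in $T$ exactly when the owner $(x,f)$ has $f(\ell(x))=1$, that is, when $s\in A_{\ell(x)}$. Thus $T_j=A_{\ell(x)}$. The copies of block $x$ therefore contribute $\pi(x)\,\mathbb E\,\tau(A)$ to the sum. The blocks outside $X'$ contribute at most $\delta\,\tau(S)$ in total.

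(ii) Choose a copy $j$ with probability $w_j$, and fix $s\in S$. Given the block, the events $s\in A_i$ are independent and have probability exactly $q$. The owner of city $s$ in copy $j$ is therefore distributed according to the vertex weights of $H$. By Lemma 4, $K(T)$ is a cover, so this owner lies outside $K(T)$ with probability at most $\delta$. Hence $\Pr[s\notin T_j]\le\delta$. Summing over $s\in S$ proves the claim. ∎

Theorem 6 turns every example of a cheap sample into a hardness result.

**Theorem 6.** *Let $\mathcal G$ be closed under gluing, let $p$ be hard for $\rho$, and let $1\le\alpha<\theta_p(\mathcal G)$. It is NP-hard to approximate the $\rho$-GTSP within $\alpha$ on networks in $\mathcal G$. This holds even for a family of instances on which $\tau$ can be evaluated in polynomial time on every set of cities.*

**Proof.** By the definition of $\theta_p$, there are a network $N$ in $\mathcal G$ with a depot, a set $S$, and a $p$-sample of cost $a$ such that $\tau(S)>\alpha a$. Choose a rational $\delta>0$ small enough for the definition of hardness and for
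$$(1-|S|\delta)\,\tau(S)>\alpha\,\bigl(a+3\delta\,\tau(S)\bigr).\tag{1}$$
By Lemma 2, $S$ has an exact $(p+\delta)$-sample of cost at most $a+2\delta\,\tau(S)$. Given a $(p+\delta)$-biased hypergraph $H$, we apply the H-G transformation with this sample.

Place copy $j$ on its own copy of $N$, with all lengths multiplied by $w_j$, and identify all the depots. The resulting network is in $\mathcal G$. A walk can pass from one copy to another only through the depot, so the least cost of a tour on a set $T$ is exactly $\sum_jw_j\tau(T_j)$. Since $N$ is fixed, this can be evaluated in polynomial time.

By Lemma 5, $\mathrm{OPT}\le a+3\delta\,\tau(S)$ if $H$ is $\delta$-labeled, and $\mathrm{OPT}\ge(1-|S|\delta)\tau(S)$ if $H$ is $\delta$-heavy. The theorem follows from (1). ∎

### 3.2. Two patterns on networks.

In both patterns, all lengths are 1 and $S$ consists of all vertices other than the depot. The first is a form of the classical three-path example behind the four-thirds conjecture.

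**Lemma 7.** *If $\mathcal G$ is the class of series-parallel graphs and $p\le1/2$ is a positive rational, then $\theta_p(\mathcal G)\ge4/(3p)$.*

**Proof.** Join the depot to another vertex by three internally disjoint paths of $r$ edges each. Any two of the paths form a closed walk of length $2r$. Choosing the two uniformly at random gives a $2/3$-sample. By Lemma 2, there is a $p$-sample of cost at most $3pr$.

Now consider a closed walk through all the vertices. It omits at most one edge of each path, since a vertex between two omitted edges could not be reached. For each $i$, the $i$-th edges of the three paths form a cut, which the walk crosses an even number of times. For at least $r-3$ values of $i$, all three edges are used, so the cut is crossed at least four times. Thus $\tau(S)\ge4(r-3)$. Letting $r$ grow proves the lemma. ∎

The second pattern is directed. Omitting a single city from it saves at least a third of the cost. It resembles known examples for the directed Held–Karp bound; for such examples see [16].

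**Lemma 8.** *If $\mathcal G$ is the class of directed planar graphs and $p\le1/2$ is a positive rational, then $\theta_p(\mathcal G)\ge3/(2p)$.*

**Proof.** Let $r\ge2$, and take vertices $a_i,b_i$ with indices modulo $2r$. The arcs are

* $a_i\to a_{i+1}$ and $b_i\to b_{i+1}$ for all $i$;
* $a_i\to b_{i+1}$ for even $i$, and $b_i\to a_{i+1}$ for odd $i$.

We call arcs of the second kind *crossing arcs*. The graph is strongly connected. It is planar, since the two cycles can be drawn concentrically with the crossing arcs between them. The depot is $a_0$.

For even $i$, the cycle of all the $a$-vertices and the cycle
$$a_i\to b_{i+1}\to b_{i+2}\to\cdots\to b_{i-1}\to a_i$$
together form a closed walk of length $4r$ that misses only $b_i$. A uniformly random even $i$ gives a $(1-1/r)$-sample. By Lemma 2, there is a $p$-sample of cost at most $4rp/(1-1/r)$.

Every arc raises the index by one, so the length of any closed walk is a multiple of $2r$. A closed walk through all $4r$ vertices has length at least $4r$, with equality only if it is a Hamiltonian cycle.

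Such a cycle would match $\{a_i,b_i\}$ perfectly to $\{a_{i+1},b_{i+1}\}$ for every $i$. There is only one crossing arc between these pairs, so the matching cannot use it. The cycle would then never leave the $a$-vertices, a contradiction. Hence $\tau(S)\ge6r$. Letting $r$ grow proves the lemma. ∎

### 3.3. A pattern in the plane.

Copies cannot be glued in the plane without creating shortcuts between them. We therefore use a pattern whose cost is much larger than its diameter, and we bound that cost from below inside disjoint discs.

Let $k\ge8$ be even, and let $e_0=(0,1)$, $e_1=(1,0)$, and $e_2=(-1,0)$. For every lattice point $u$ with even coordinate sum, call the segment from $u$ to $u+e_c$ an edge of *color* $c$. The *wall* consists of those edges that lie in the square $[0,k]^2$. Each of the $(k-1)^2$ interior lattice points meets exactly one edge of each color.

The pattern $S$ has a city at each point that divides an edge of the wall into $k^2$ equal parts. Its depot is the origin. Lemma 9 provides the sample.

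**Lemma 9.** *$S$ has a $2/3$-sample of cost at most $(k+5)^2$.*

**Proof.** Delete a uniformly random color, and let $A$ consist of the cities on the remaining edges. This is a $2/3$-sample.

Let $c,c'$ be the remaining colors. Every lattice point has degree at most two, and a path alternates between these colors. Every two steps therefore translate it by the same nonzero vector, either $e_c-e_{c'}$ or its negative. So there are no cycles. The remaining edges form disjoint paths of total length at most $(k+1)^2$, whose ends lie on the boundary of the square.

Add the boundary cycle, of length $4k$. The resulting multigraph is connected and contains the origin, and all its vertices of odd degree lie on the boundary. Pair these vertices along the boundary, at a further cost of at most $4k$. An Euler tour now shows that $\tau(A)\le(k+1)^2+8k\le(k+5)^2$. ∎

Lemma 10 shows that a tour on all the cities pays for nearly four half-edges around each interior lattice point, although only three are present.

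**Lemma 10.** *Let $o$ be an interior lattice point, and let $\Gamma$ be any closed polygonal curve through all the cities of $S$. The length $L$ of $\Gamma$ inside the open disc of radius $1/2$ about $o$, counted with multiplicity, is at least $2-12/k$.*

**Proof.** We may assume that $L<2$. Put $M=k^2$. Call a radius $t$ *regular* if the circle of radius $t$ about $o$ contains no corner of $\Gamma$ and is tangent to none of its sides. All but finitely many radii are regular. For regular $t$, the number $n(t)$ of times that $\Gamma$ crosses this circle is even. The distance from $o$ changes no faster than arc length, so
$$L\ge\int_0^{1/2}n(t)\,dt.$$

Call an index $i\in\{0,\dots,M/2-1\}$ *bad* if $n(t_i)\le2$ for some regular $t_i\in(i/M,(i+1)/M)$. Let $b$ be the number of bad indices.

Let $i<i'$ be successive bad indices. The annulus between the radii $t_i$ and $t_{i'}$ contains three cities at distance $i'/M$ from $o$, one on each edge at $o$. The curve crosses the boundary of this annulus at most four times, so its part inside the annulus consists of at most two arcs. One arc contains two of the three cities, and so has length at least $i'/M$.

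These annuli are disjoint, and the $s$-th smallest bad index is at least $s-1$. Therefore
$$2>L\ge\frac{b(b-1)}{2M},$$
which gives $b\le2\sqrt M+1\le3k$. For an index that is not bad, $n(t)\ge4$ at every regular radius of its interval. Hence
$$L\ge\frac4M\Bigl(\frac M2-b\Bigr)\ge2-\frac{12}k.\qquad∎$$

Theorem 11 combines these two estimates with the H-G transformation.

**Theorem 11.** *Let $p$ be hard for $\rho$, and let $1\le\alpha<4/(3p)$. It is NP-hard to approximate the $\rho$-GTSP within $\alpha$ in the Euclidean plane.*

**Proof.** Let $\delta\le1/6$, so that $p+\delta\le2/3$. By Lemmas 2 and 9, $S$ has an exact $(p+\delta)$-sample of cost at most $\frac32(p+\delta)(k+5)^2$. Apply the H-G transformation to this sample and a $(p+\delta)$-biased hypergraph $H$.

Number the copies. Scale copy $j$ by $w_j$, and translate it by $(k\sum_{i<j}w_i,\,0)$. The squares of the copies have disjoint interiors and stand side by side on the segment from $(0,0)$ to $(k,0)$. The depot is the origin, and all coordinates are rational numbers of polynomial length.

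*Case 1. $H$ is $\delta$-labeled.* Take the selection $T$ of Lemma 5(i). Walk along the segment and back. At the lower left corner of square $j$, insert the scaled image of an optimal tour on $T_j$. This gives
$$\mathrm{OPT}\le2k+\tfrac32(p+\delta)(k+5)^2+\delta\,\tau(S).\tag{2}$$

*Case 2. $H$ is $\delta$-heavy.* By Lemma 5(ii), any g-tour visits in full a set of copies of total weight at least $1-|S|\delta$. Apply Lemma 10, scaled by $w_j$, at every interior lattice point of every such copy $j$. All the discs involved are disjoint, so
$$\mathrm{OPT}\ge(1-|S|\delta)(k-1)^2(2-12/k).\tag{3}$$

As first $\delta\to0$ and then $k\to\infty$, the ratio of the bound in (3) to the bound in (2) tends to $4/(3p)$. We can therefore fix $k$, and then a sufficiently small rational $\delta$, so that this ratio exceeds $\alpha$. ∎

### 3.4. The G-M transformation.

The first version of this transformation is Slavík's rounding method [2]. We state it in a form that also covers directed distances.

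**Lemma 12.** *For any instance of the $\rho$-GTSP with rational distances, a selection $S$ with $h(S)\le\rho\,\mathrm{OPT}$ can be found in polynomial time.*

**Proof.** Minimize the cost of a circulation $\xi$ on $V$, with additional variables $y_v\ge0$, subject to
$$\sum_{v\in C_i}y_v\ge1\quad(1\le i\le m),\qquad \xi^+(U)\ge y_v\quad(v\in U\subseteq V\setminus\{v_0\}).$$
The constraints can be separated by minimum-cut computations, so this program can be solved in polynomial time. An optimal g-tour gives a feasible solution, so the minimum is at most OPT.

Let $S=\{v\neq v_0:y_v\ge1/\rho\}$. Since each cluster has at most $\rho$ cities, $S$ is a selection. Lemma 3, applied to $\rho\xi$, gives the bound. ∎

Lemma 13 completes this method on series-parallel networks. It combines a theorem of Baïou and Mahjoub [17] with the parity argument of Monma, Munson, and Pulleyblank [18].

**Lemma 13.** *On a series-parallel network, a tour on any set $S$ with cost at most $\frac43h(S)$ can be found in polynomial time.*

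**Proof.** Let $W$ be the set of vertices occupied by $S\cup\{v_0\}$. We may assume that $|W|\ge2$. Route an optimal circulation for $h(S)$ along shortest paths, and forget the directions. We obtain edge values of total cost $h(S)$ that give at least 2 to every cut separating $W$. Lowering all values above 2 to 2 preserves the cut condition. Now replace each edge by two parallel edges, each with half its value. The result lies in the polytope
$$\{z:\ 0\le z\le1,\ \ z(D)\ge2\text{ for every cut }D\text{ separating }W\}.$$

For series-parallel graphs, with parallel edges allowed, this polytope has integral vertices [17]. An optimal vertex is therefore an edge set of length at most $h(S)$ in which $W$ lies in a single 2-edge-connected component $F$.

Let $O$ be the set of vertices of odd degree in $F$. A cut of $F$ with an odd number of vertices of $O$ on one side has an odd number of edges, and hence at least three. By the theorem of Edmonds and Johnson [19], the cheapest edge set whose odd-degree vertices are exactly $O$ can be found in polynomial time, and costs no more than any nonnegative vector that gives at least 1 to all such cuts. The constant vector $1/3$ on $F$ is such a vector. Adding this edge set to $F$ and shortcutting an Euler tour proves the lemma. ∎

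The second version replaces the linear program by a distribution over actual tours. It uses the *prize-collecting TSP*, in which cities have nonnegative penalties and we minimize the cost of a tour plus the penalties of the cities that it omits.

**Lemma 14.** *Let $\rho\ge2$, and suppose that the prize-collecting TSP has a polynomial-time approximation scheme on networks in $\mathcal G$. For every $\varepsilon>0$, the $\rho$-GTSP on these networks can be approximated within $\theta_{1/\rho}(\mathcal G)+\varepsilon$ in polynomial time.*

**Proof.** Write $\theta=\theta_{1/\rho}(\mathcal G)$, and fix a rational $\eta\in(0,1/2)$ with $2\eta\theta<1$.

Let $\Delta$ be the least number such that the cities with $d(v_0,v)+d(v,v_0)\le\Delta$ meet all the clusters. Then $\Delta\le\mathrm{OPT}\le|V|\Delta$. If $\Delta=0$, these cities give a g-tour of cost zero. Otherwise, we try the values $B=\Delta(1+\eta)^i$ up to $(1+\eta)|V|\Delta$ and keep the best g-tour found. We may thus assume that $\mathrm{OPT}\le B\le(1+\eta)\mathrm{OPT}$.

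For a set $A$ of cities, define the vector $g(A)$ by $g_0(A)=0$ and $g_i(A)=1-|A\cap C_i|$ for $1\le i\le m$. Its entries have absolute value at most $\rho$.

*Claim 1. Given a rational probability vector $z=(z_0,\dots,z_m)$, we can find in polynomial time a set $A$ and a tour on $A$ of cost $c$ such that*
$$c+\frac B\eta\,z\cdot g(A)\le(1+\eta)B.$$

Give each city $v$ the penalty $(B/\eta)\sum_{i:\,v\in C_i}z_i$. The prize-collecting objective differs from the left side by a quantity independent of the tour. For an optimal g-tour the left side is at most $B$, because all entries of $g$ are then nonpositive. The optimum of the prize-collecting problem is at most the sum of all penalties, which is at most $\rho B/\eta$. Running the approximation scheme with relative error $\eta^2/\rho$ therefore causes an additive error of at most $\eta B$. This proves the claim.

*Claim 2. We can find in polynomial time a list of tours, on sets $A_1,\dots,A_r$, whose average cost is at most $(1+2\eta)B$ and for which the average of $|A_t\cap C_i|$ is at least $1-2\eta$ for every cluster $C_i$.*

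We use the multiplicative-weights rule [20]. It chooses each probability vector $z^t$ from the vectors $g(A_1),\dots,g(A_{t-1})$, and after $r=O(\rho^2\eta^{-4}\log(m+2))$ rounds it guarantees that
$$G:=\max_{0\le i\le m}\frac1r\sum_tg_i(A_t)\le\frac1r\sum_tz^t\cdot g(A_t)+\eta^2.$$
In round $t$, we obtain $A_t$ by applying Claim 1 to $z^t$. If $\bar c$ is the average cost, averaging the inequalities of Claim 1 gives
$$\bar c+BG/\eta\le(1+2\eta)B.$$
We have $\bar c\ge0$, and $G\ge0$ because $g_0=0$. Hence $\bar c\le(1+2\eta)B$ and $G\le\eta(1+2\eta)\le2\eta$. This proves the claim.

Let $S$ consist of the cities that lie in at least a fraction $p=(1-2\eta)/\rho$ of the sets $A_t$. By Claim 2, $S$ is a selection. For uniformly random $t$, the set $A_t\cap S$ is a $p$-sample of $S$ of cost at most $(1+2\eta)B$. Since $1/\rho-p\le\eta$, Lemma 2 gives a $1/\rho$-sample of cost at most $(1+2\eta)B+2\eta\,\tau(S)$. The definition of $\theta$ now yields
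$$\tau(S)\le\frac{\theta(1+2\eta)}{1-2\eta\theta}\,B.$$

Finally, run the approximation scheme with relative error $\eta$ and the following penalties. Cities outside $S$ have penalty zero, and each city of $S$ has a penalty greater than twice the cost of some fixed tour on $S$. The resulting tour must visit all of $S$, and it costs at most $(1+\eta)\tau(S)$. For small enough $\eta$, this is at most $(\theta+\varepsilon)\mathrm{OPT}$. ∎

The hypothesis of Lemma 14 holds for undirected planar networks [21]. It also holds for directed or undirected networks of fixed treewidth, where the usual dynamic program solves the prize-collecting problem exactly. Indeed, an optimal walk is a concatenation of at most $|V|$ shortest paths. It is therefore enough to record which vertices of a bag are used, how they are connected, and their polynomially bounded differences between indegree and outdegree.

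### 3.5. The thresholds.

Theorem 15 collects the lower bounds.

**Theorem 15.** *Assume the UGC, and fix $\rho\ge2$ and $0<\varepsilon<1$. Even with nonintersecting clusters, it is NP-hard to approximate the $\rho$-GTSP*

*(i) within $4\rho/3-\varepsilon$ on series-parallel networks;*

*(ii) within $3\rho/2-\varepsilon$ on directed planar networks;*

*(iii) within $4\rho/3-\varepsilon$ in the Euclidean plane.*

*Unless P = NP, no selection procedure has the loss stated in (i) or (ii) on the respective networks. For $\rho\ge3$, all these statements hold without the UGC when $\rho$ is replaced by $\rho-1$ in the factors.*

**Proof.** By Theorem 1, we may take $p=1/\rho$ under the UGC and $p=1/(\rho-1)$ without it. Parts (i) and (ii) follow from Theorem 6 and Lemmas 7 and 8. Part (iii) follows from Theorem 11. The I-N transformation makes the clusters nonintersecting.

On the instances of Theorem 6, we can evaluate $\tau$ on every listed selection and take the least value. A selection procedure with the stated loss would therefore distinguish the two cases in polynomial time. ∎

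Theorem 16 states where these bounds are tight, and separates the directed problem from the symmetric one.

**Theorem 16.** *Assume the UGC and P $\ne$ NP, and fix $\rho\ge2$.*

*(i) On series-parallel networks, the threshold of the $\rho$-GTSP is exactly $4\rho/3$, and this ratio is attained.*

*(ii) Let $\mathcal G$ be closed under gluing and admit a polynomial-time approximation scheme for the prize-collecting TSP. The threshold on networks in $\mathcal G$ is exactly $\theta_{1/\rho}(\mathcal G)$. This applies to undirected planar networks, and to directed or undirected networks of treewidth at most any fixed constant.*

*(iii) For symmetric distances, the infimum of the losses of selection procedures lies between $4\rho/3$ and $\rho\omega$. It equals $4\rho/3$ if the four-thirds conjecture holds. If, moreover, tours of cost at most $\frac43h(S)$ can be found in polynomial time, then the threshold for symmetric distances is $4\rho/3$.*

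*(iv) The threshold for symmetric distances is at most $(3/2-10^{-36})\rho$, whereas the threshold for directed distances is at least $3\rho/2$ and at most $O(\rho)$.*

**Proof.** Part (i) follows from Theorem 15(i) and Lemmas 12 and 13. Part (ii) follows from Theorems 1 and 6 and Lemma 14.

The lower bounds in (iii) and (iv) are given by Theorem 15. For the upper bounds, take the selection $S$ of Lemma 12. For symmetric distances it satisfies $\tau(S)\le\omega h(S)\le\rho\omega\,\mathrm{OPT}$. More generally, a TSP algorithm that finds a tour of cost at most $\beta h(S)$ gives a g-tour of cost at most $\rho\beta\,\mathrm{OPT}$. This proves (iii), and the algorithms of [3] and [14] give (iv). ∎

For all sufficiently large $\rho$, we have $3(\rho-1)/2>(3/2-10^{-36})\rho$. For such $\rho$, the directed threshold exceeds the symmetric one under the assumption P $\ne$ NP alone.

## 4. Summary

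The H-G transformation converts the saving obtained by visiting only a fraction of the cities into hardness of approximation for the GTSP with clusters of at most $\rho\ge2$ cities. Under the UGC and P $\ne$ NP, it rules out constant ratios below $4\rho/3$ for symmetric distances, even in the plane, and below $3\rho/2$ for directed distances. Under the same assumptions, the G-M transformation attains the threshold $4\rho/3$ on series-parallel networks, and approaches the threshold $\theta_{1/\rho}$ on undirected planar networks and on networks of bounded treewidth. For arbitrary symmetric distances, its choice of cities then has the best possible guarantee if the four-thirds conjecture holds. The exact constant for arbitrary directed distances is left open.
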